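\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\FDP}{FDP}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Dcal}{\cD_{\mathrm{cal}}}
\newcommand{\Dtest}{\cD_{\mathrm{test}}}
\newcommand{\Dtr}{\cD^0_{\mathrm{train}}}
\newcommand{\Otr}{\Omega_{\mathrm{train}}}
\newcommand{\lT}{\mathsf{T}}
\newcommand{\lC}{\mathsf{C}}

\begin{document}

\begin{center}
{\LARGE A counting proof of FDR control\\[4pt] for conformal link prediction}

\bigskip
Claude. Autonomous unpublished manuscript
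\end{center}

\begin{abstract}
\citet{BDMP} showed that conformal link prediction controls the false discovery rate (FDR). They
relabel the scores to make them exchangeable, and then call on two theorems about positively
dependent $p$-values. We give a short proof from the definitions: the FDR is written as a finite
sum, and its terms are collected into groups, each of which is bounded by looking at a single
element. No outside result is used, and the scores may have ties. We also give an elementary proof
of the accompanying uniform bound on the false discovery proportion.
\end{abstract}

\section{Introduction}

Suppose that a graph is seen only in part. For some pairs of nodes we are told whether an edge is
present (a ``true'' edge) or absent (a ``false'' edge), and we wish to find true edges among the
remaining pairs. The method of \citet{Mar} sets aside some observed false edges for calibration,
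ranks the score of each unobserved pair against theirs, and passes the resulting conformal
$p$-values to the procedure of \citet{BH} (BH).

\citet{BDMP} proved that this method controls the False Discovery Rate (FDR), whatever the
distribution of the graph. Their proof has four stages. They find the conditional law of the
calibration set, and then construct an exchangeable copy of the problem by random relabeling. Next
they invoke the positive regression dependence (PRDS) of conformal $p$-values
\citep[Theorem~3.3]{MLMR}, and finally the theorem of \citet{BY}.

In this note, the first stage shrinks to one formula and the other three are replaced by a counting
argument. We keep the scores fixed and let an unobserved false edge trade places with each
calibration edge in turn. Among the edges that are rejected when their turn comes, the one with the
lowest score bounds the contribution of them all. The same formula also leads to the uniform bound
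of \citet{BDMP} on the False Discovery Proportion (FDP).

For background on link prediction see \citet{Mar}, and for multiple testing with conformal
$p$-values see \citet{Bates} and \citet{MLMR}.

Section~\ref{sec:setting} describes the model and the procedure. Section~\ref{sec:theory} contains
the two theorems and their proofs. Section~\ref{sec:discussion} compares the argument with earlier
ones, of which the closest is that of \citet{Choi}, and says what we have borrowed.

\section{Conformal link prediction}\label{sec:setting}

\subsection{Model and notation}

The setting is that of \citet{BDMP}. A graph on $n$ nodes has adjacency matrix $A^*$ and node
covariates $X$, with an arbitrary joint law. We write $e$ for a pair $(i,j)\in\{1,\dots,n\}^2$, and
$\cE^a=\{e:A^*_e=a\}$ for $a\in\{0,1\}$. Given $(A^*,X)$, the pairs are observed independently, with
probability $w_0$ in $\cE^0$ and $w_1$ in $\cE^1$. Let $\Omega_e$ be the indicator that $e$ is
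observed, and let $A_e=\Omega_eA^*_e$. The data are $(A,X,\Omega)$. We use the following sets.
\begin{itemize}
\item $\cD^0\subseteq\cE^0$ and $\cD^1\subseteq\cE^1$ are the observed false and true edges, and
$k_0=|\cD^0|$.
\item $\Dtest$ is the set of unobserved pairs, and $m=|\Dtest|$.
\item $\cH_0=\Dtest\cap\cE^0$ is the set of unobserved false edges, and $m_0=|\cH_0|$.
\end{itemize}
A procedure returns a rejection set $R\subseteq\Dtest$ of pairs declared to be true edges. Its
error is measured by
\[
\FDP(R)=\frac{|R\cap\cH_0|}{1\vee|R|},\qquad \FDR(R)=\E[\FDP(R)].
\]

Given $m$ $p$-values and a level $\alpha$, BH finds the largest $k\in\{0,\dots,m\}$ such that at
least $k$ of them are at most $\alpha k/m$. Calling it $\hat k$, it returns
$R=\{e:p_e\le\alpha\hat k/m\}$ (and $R=\emptyset$ if $m=0$). The size $|R|$ does not depend on how
the $p$-values are labeled, and two facts can be read off the definition:
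\begin{itemize}
\item[(a)] $p_e\le\alpha|R|/m$ for every $e\in R$, since $\hat k\le|R|$;
\item[(b)] lowering $p$-values cannot decrease $|R|$, since it cannot decrease $\hat k$.
\end{itemize}

\subsection{The procedure}\label{sec:procedure}

Let $g$ be any measurable map from data sets to real $n\times n$ score matrices, and let
$\ell\le k_0$ be the calibration size. The procedure of \citet{Mar} has four steps.
\begin{enumerate}
\item Draw $\Dcal$ uniformly among the subsets of $\cD^0$ of size $\ell$, and put
$\Dtr=\cD^0\setminus\Dcal$.
\item Compute the scores $S=g(A,X,\Otr)$, where $\Otr$ is the indicator matrix of $\cD^1\cup\Dtr$.
\item For $e\in\Dtest$, compute
\begin{equation}\label{eq:p}
p_e=\frac{1+|\{c\in\Dcal:S_c\ge S_e\}|}{\ell+1}.
\end{equation}
\item Return the set $R$ given by BH at level $\alpha$ on $(p_e)_{e\in\Dtest}$.
\end{enumerate}

\section{FDR and FDP guarantees}\label{sec:theory}

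We keep only one hypothesis of \citet{BDMP}, their Assumption~2.

\begin{assumption}\label{ass}
The calibration size has the form $\ell=\ell(k_0,\cD^1)$.
\end{assumption}

The following statement contains their main result (their Theorem~1), which also requires that the
scores have no ties and that $g$ has a particular form.

\begin{theorem}\label{thm:fdr}
Under Assumption~\ref{ass}, the procedure of Section~\ref{sec:procedure} satisfies
\[
\FDR(R)\le\alpha\,\E\Big[\frac{m_0}{1\vee m}\Big]\le\alpha .
\]
\end{theorem}

It is enough to argue conditionally on $(A^*,X)$, so we fix $(A^*,X)$ in all the proofs. Everything
is then determined by the \emph{outcome} $\omega=(\cD^1,\Dtr,\Dcal)$, which consists of a subset of
$\cE^1$ and two disjoint subsets of $\cE^0$. Let $\pi(\omega)$ be its probability.

\begin{lemma}\label{lem}
For given $\cD^1$ and $\Dtr$, the quantities $\pi(\omega)$, $m$ and $S$ depend on $\Dcal$ only
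through its size.
\end{lemma}

\begin{proof}
We have $k_0=|\Dtr|+|\Dcal|$ and $m=n^2-|\cD^1|-k_0$. Drawing $\cD^1$, $\cD^0$ and $\Dcal$ in this
order gives
\[
\pi(\omega)=w_1^{|\cD^1|}(1-w_1)^{|\cE^1|-|\cD^1|}\cdot w_0^{k_0}(1-w_0)^{|\cE^0|-k_0}\cdot
\ind\{|\Dcal|=\ell(k_0,\cD^1)\}\binom{k_0}{|\Dcal|}^{-1}.
\]
Finally, $S$ is a function of $A$ and $\Otr$, which are the indicators of $\cD^1$ and
$\cD^1\cup\Dtr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Summing over the outcomes of positive probability, we have
\begin{equation}\label{eq:sum}
\FDR(R)=\sum_{\omega}\ \sum_{e\in\cH_0(\omega)}\pi(\omega)\,
\frac{\ind\{e\in R(\omega)\}}{1\vee|R(\omega)|}.
\end{equation}
Group the terms $(\omega,e)$ according to $\cD^1$, $\Dtr$ and $B=\Dcal\cup\{e\}$. A group has
$\ell+1$ terms: for each $e\in B$, the one in which $e$ is tested and $\Dcal=B\setminus\{e\}$. Call
its rejection set $R_e$. By Lemma~\ref{lem}, all terms of a group share the same $\pi$, $m$ and $S$.

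The nonzero terms of the group are indexed by $G=\{e\in B:e\in R_e\}$. If $G$ is not empty, let $f$
be an element of $G$ with the lowest score. When $f$ is tested, the other elements of $G$ are
calibration edges with scores at least $S_f$. So \eqref{eq:p} and (a) give
\[
\frac{|G|}{\ell+1}\le p_f\le\frac{\alpha|R_f|}{m}.
\]
Testing another $e\in G$ in place of $f$ raises one test score from $S_f$ to $S_e$, and lowers one
calibration score from $S_e$ to $S_f$. Neither change can increase a $p$-value in \eqref{eq:p}, so
$|R_e|\ge|R_f|$ by (b). Therefore
\begin{equation}\label{eq:key}
\sum_{e\in G}\frac1{|R_e|}\le\frac{|G|}{|R_f|}\le(\ell+1)\,\frac{\alpha}{m}.
\end{equation}
Thus the fractions in \eqref{eq:sum} average at most $\alpha/m$ over each group. Replacing every
one of them by $\alpha/m$ turns \eqref{eq:sum} into $\alpha\,\E[m_0/(1\vee m)]$.
\end{proof}

We turn to the second result of \citet{BDMP}, which concerns the sets
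$R(t)=\{e\in\Dtest:p_e\le t\}$. For $m,\ell\ge1$, take a uniformly random word with $m$ letters
$\lT$ (test) and $\ell$ letters $\lC$ (calibration). Give each $\lT$ the \emph{value}
$(1+r)/(\ell+1)$, where $r$ is the number of letters $\lC$ before it. Let $F$ be the empirical
distribution function of these $m$ values, and put
\[
\Delta=\sup_{t\in[0,1]}\big(F(t)-t\big)\ge0 .
\]
The values are the sorted conformal $p$-values of $m+\ell$ distinct scores in uniformly random
order, so the law of $\Delta$ is the universal distribution that \citet{BDMP} take from
\citet{GBR}. Let $\lambda(m,\ell,\delta)$ be its $(1-\delta)$-quantile. In the trivial case
$m\wedge\ell=0$, set $\lambda=1$.

\begin{theorem}\label{thm:fdp}
Under Assumption~\ref{ass}, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:fdp}
\PP\Big(\forall t\in[0,1]:\ \FDP(R(t))\le\frac{m\,(t+\lambda(m,\ell,\delta))}{1\vee|R(t)|}\Big)
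\ge1-\delta .
\end{equation}
Moreover, for all $m,\ell\ge1$,
\begin{equation}\label{eq:lambda}
\lambda(m,\ell,\delta)\le\Big(\frac{\log\delta^{-1}+3/2}{m\wedge\ell}\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
A uniform word is obtained by putting labeled letters in uniformly random order. It therefore stays
uniform if we insert a letter at a uniformly chosen position, or delete a uniformly chosen letter of
a given kind.

For \eqref{eq:fdp}, condition also on $\cD^1$, $\Dtr$ and $|\Dcal|$, and suppose that
$m\wedge\ell\ge1$. By Lemma~\ref{lem}, $m$ and $S$ are fixed, and $\Dcal$ is a uniform subset of
size $\ell$ of $\cE^0\setminus\Dtr$. List the latter set by decreasing score, breaking ties
lexicographically, and write $\lC$ for the elements of $\Dcal$ and $\lT$ for those of $\cH_0$. This
word is uniform, and for $e\in\cH_0$ the value of its letter is at most $p_e$. Inserting $m-m_0$
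further letters $\lT$ at random changes none of these values. Hence
$|R(t)\cap\cH_0|\le mF(t)\le m(t+\Delta)$ for all $t$, which gives \eqref{eq:fdp}.

For \eqref{eq:lambda}, let $k=m\wedge\ell$, and let $T_s$ and $C_s$ count the two letters among the
first $s\ge0$ positions. If the last $\lT$ of value at most $t$ is at position $s$, then
$F(t)=T_s/m$ and $t\ge(1+C_s)/(\ell+1)\ge C_s/\ell$. If there is no such letter, then $F(t)=0$. So
$\Delta\le\max_{s\ge0}(T_s/m-C_s/\ell)$.

Now keep $k$ letters of each kind, chosen uniformly at random. Let $M\ge0$ be the largest excess of
$\lT$ over $\lC$ in a prefix of this subword. Given the full word, the excess among the letters kept
from the first $s$ positions has mean $k(T_s/m-C_s/\ell)$. Hence
\begin{equation}\label{eq:sub}
0\le k\Delta\le\E[M\mid\text{full word}].
\end{equation}
The subword is uniform. For $1\le j\le k$, interchange $\lT$ and $\lC$ after the excess first
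reaches $j$. This maps the subwords with $M\ge j$ bijectively onto the words with $k+j$ letters
$\lT$ and $k-j$ letters $\lC$. Put $x_i=(2i-1)/(2k+1)$. Since $(1-x)/(1+x)\le\exp(-2x)$ on $[0,1)$,
\[
\PP(M\ge j)=\frac{\binom{2k}{k+j}}{\binom{2k}{k}}=\prod_{i=1}^j\frac{1-x_i}{1+x_i}
\le\exp\Big(-\frac{2j^2}{2k+1}\Big)\le\exp\Big(\frac12-\frac{j^2}{k}\Big).
\]
As $M\in\{0,\dots,k\}$, it follows that $\PP(M^2/k>u)\le\exp(1/2-u)$ for all $u\ge0$. Take
$a=\log\delta^{-1}+1/2$. The function $x\mapsto(x^2/k-a)_+$ is convex and nondecreasing on
$[0,\infty)$, so \eqref{eq:sub} and the inequalities of Markov and Jensen give
\[
\PP(k\Delta^2>a+1)\le\E(k\Delta^2-a)_+\le\E(M^2/k-a)_+\le\int_a^\infty\exp(1/2-u)\,du=\delta .
\qedhere
\]
\end{proof}

\begin{remark}
Theorem~4 of \citet{BDMP} is printed with $1+\lambda$ where \eqref{eq:fdp} has $t+\lambda$ (which is
presumably what was meant), and with $\log(1+2\sqrt\pi(m\wedge\ell))$ where \eqref{eq:lambda} has
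$3/2$. Since $t\le1$ and $3/2<\log(1+2\sqrt\pi)$, Theorem~\ref{thm:fdp} implies it under either
reading. When $m\neq\ell$, the full bound of \citet[Theorem~2.4]{GBR} can be sharper than
\eqref{eq:lambda}.
\end{remark}

\begin{remark}
Ties do occur in standard examples. The common neighbors score $S_{i,j}=\sum_uA_{i,u}A_{j,u}$ is
integer-valued and symmetric. Both theorems apply to it without any tie-breaking.
\end{remark}

\section{Discussion}\label{sec:discussion}

\textbf{Comparison to \citet{BDMP}.} The symmetry in Lemma~\ref{lem} is their observation, which
their Lemma~2 expresses as a conditional law. The rest of their proof carries the problem over to
theorems that require a fixed set of null indices and random exchangeable scores. In link
prediction the roles are reversed: the scores can be held fixed, and it is the null set that moves.
The sum \eqref{eq:sum} treats a moving null set directly. This removes the relabeling, and
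\eqref{eq:key} then does the work of both the PRDS theorem and the Benjamini--Yekutieli theorem.

\medskip\noindent
\textbf{Comparison to leave-one-out proofs.} Pooling one null test score with the calibration
scores is a standard device. \citet[Theorem~3.4]{MLMR} use a leave-one-out argument to obtain an
exact FDR formula without PRDS. The closest proof we know is that of
\citet[Lemma~1 and Appendix~D]{Choi}, for i.i.d.\ null scores with ties. It distinguishes equal
scores by marks, and observes that the other $p$-values are monotone in the rank of the tested
score. It then counts the rejections when the tested $p$-value is replaced by zero, and relates this
count to the true one through a step-up identity.

We use the same pooling and the same monotonicity, and claim neither as new. The difference is that
\eqref{eq:key} compares actual runs of the procedure with one another, so it needs no modified
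$p$-values, no step-up identity, no marks and no rank distribution. In addition, both of those
proofs concern a fixed null set, so they reach Theorem~\ref{thm:fdr} only after a reduction such as
Lemmas~2 and~3 of \citet{BDMP}.

Facts (a) and (b) are the self-consistency and monotonicity conditions of \citet{BR}. Choosing the
lowest rejected score is the familiar way to show that a single rank $p$-value is valid.

\medskip\noindent
\textbf{Other approaches.} The proofs of \citet{WBC} and \citet{MR} rewrite BH as a stopping rule,
construct a supermartingale and apply optional stopping. \citet[Corollary~1]{DF} state the bound of
Theorem~\ref{thm:fdr} for a uniformly random split of the nulls, as a consequence of a randomized
form of PRDS. None of these tools is needed above.

For the FDP bound, \citet{BDMP} rely on \citet{GBR}, who apply the
Dvoretzky--Kiefer--Wolfowitz inequality twice. Our proof combines three classical elementary
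devices instead: the reflection count of \citet{GK}, averaging over subsamples as in \citet{Hoe},
and the passage from a convex comparison to a tail bound as in \citet{Pan}.

\end{document}
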